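# Gaussian Edge Profiles and Exact Finite Element Error Asymptotics on Uniform Meshes for Total Variation Regularized Inverse Problems with Smooth Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Total variation regularization is used to recover sharp edges, but continuous piecewise affine finite elements smear them. We determine this smearing for linear inverse problems with a smooth kernel and a fixed regularization parameter, on uniform meshes of a convex polygon or of a flat torus of dimension 2 to 7. For every datum, the energy error divided by the mesh size $h$ has a limit, for which we give a formula. Near each strictly stable edge that is not everywhere parallel to a mesh facet, every convergent sequence of discrete solutions takes the shape of a Gaussian distribution function with standard deviation $w\sqrt h$. The width $w$ solves an elliptic equation $Lw=c(\nu)w^{-3}$ on the edge. For nondegenerate data with interior edges, the discrete solution is within $O(h)$ in $L^1$ of this Gaussian blur of the exact solution. For such data we obtain the exact $h^{1/2}$ term of the $L^1$ error, and a simple post-processing locates the edges with an error of volume $O(h)$. No coercivity of the forward operator is assumed.

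**Keywords:** Linear inverse problem, Total variation, Finite element, Asymptotic error expansion, Edge profile, Superconvergence, Stein's method

## 1 Introduction

A discontinuous solution of an ill-posed equation $Au=g$ is commonly approximated by a minimizer of

$$E(v):=\frac12\|Av-g\|^2+\alpha\|Dv\|, \tag{1.1}$$

where $\|Dv\|$ is the total variation (TV) of $v$ in a domain $\Omega$ and $\alpha>0$, see, e.g., [1, 20]. Let $u$ minimize $E$ over $BV(\Omega)$, and let $u_h$ minimize it over the space $\mathcal S^1(\mathcal T_h)$ of continuous piecewise affine functions on a mesh of size $h$. Since TV is chosen for the sake of the edges, one wants to know what the discretization does to them.

Tian and Yuan [21] proposed linearized primal-dual methods for computing $u_h$ and tested them on integral equations with Gaussian kernels. They proved $E(u_h)-E(u)\le Ch^{\beta/(1+\beta)}$ for $u\in\mathrm{Lip}(\beta,L^2(\Omega))$, which is at best $h^{1/3}$ when $u$ has a jump. Their estimate of $u_h-u$ requires $A^*A$ to be strongly monotone [21, Remark 3.1]. This excludes all compact operators, and in particular their test problems.

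Most other error estimates concern denoising, where $A=I$. Mollification and interpolation give the energy rate $h^{1/2}$ for bounded solutions, see [2, 3, 10, 22]. Better rates are known for an anisotropic TV [4], and for nonconforming elements when a Lipschitz dual solution exists [5, 9]. The work closest to ours is that of Caillaud and Chambolle [8]. For a finite difference scheme and a straight diagonal edge, they reduce the problem to one variable and prove by primal and dual constructions that the energy error has the order $h^{2/3}$. For compact $A$, convergence is studied in [16] and sharp one-dimensional estimates are proved in [15]. We are not aware of an exact error constant or a limiting profile for a curved edge.

In this paper, we obtain both when $A$ has a smooth kernel, the meshes are uniform, and $\Omega$ is a convex polygon or a flat torus of dimension $2\le d\le7$. On an edge $\Gamma$ with unit normal $\nu$, let $L$ be the operator of the second variation. The mesh enters through an explicit coefficient $c(\nu)\ge0$. We call $\Gamma$ active if $L$ is positive definite and $c(\nu)\not\equiv0$. The equation

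$$Lw=\frac{c(\nu)}{w^3}\quad\text{on }\Gamma \tag{1.2}$$

then has a unique positive solution. For every datum $g$, we prove in Theorem 3.2 that

$$\lim_{h\to0}\frac{E(u_h)-E(u)}h=\alpha\min_{u\in\arg\min E}\ \sum_{\Gamma\text{ active}}[u]_\Gamma\int_\Gamma\frac{c(\nu)}{w^2}, \tag{1.3}$$

where $[u]_\Gamma=u^+-u^-$ is the jump across $\Gamma$. If $u_h\to u$ in $L^1(\Omega)$, then Theorem 4.1 shows that at every active edge

$$u_h\big(y+\sqrt h\,w(y)\,\sigma\,\nu(y)\big)\to u^-+[u]_\Gamma\,\Phi(\sigma)\quad\text{in }L^1_{\rm loc}(\Gamma\times\mathbb R), \tag{1.4}$$

where $\Phi$ is the standard normal distribution function. The jump is thus spread over about $h^{-1/2}$ layers of elements, with a shape that depends neither on the kernel nor on the type of uniform mesh.

Under a nondegeneracy assumption, which includes that all edges are interior, Theorem 4.2 identifies $u_h$ up to $O(h)$ in $L^1$. For nonconstant $u$ it gives the exact constants in $\|u_h-u\|_{L^1}\sim h^{1/2}$ and, in the plane, in $\|u_h-u\|_{L^2}\sim h^{1/4}$. It also gives $\|A(u_h-u)\|=O(h)$, which is twice the order suggested by the energy error.

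The Gaussian has a simple explanation. Spreading a jump costs a multiple of the variance of the transition. The mesh makes the level sets zigzag, which costs $h^2c(\nu)/2$ times the Fisher information of the transition. At a given variance, the Gaussian has the least Fisher information. To turn this into a proof, we construct a dual variable that oscillates from element to element and reproduces the zigzag. The gradient of $u_h$ must almost align with it, and we show that this alignment is an approximate form of Stein's identity for the normal distribution.

Section 2 introduces the edges and equation (1.2), and localizes the energy. Section 3 proves (1.3). Section 4 treats the profile and superconvergence. Section 5 gives an example with a Gaussian kernel, and Section 6 contains some conclusions.

## 2 Preliminaries

Throughout, $\Omega$ is a bounded convex polygon in $\mathbb R^2$ or a flat torus of dimension $2\le d\le7$. For a real Hilbert space $H$, we assume

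$$Av=\int_\Omega v(x)k(x)\,\mathrm dx,\qquad k\in C^\infty(\bar\Omega;H),\qquad A1\ne0.$$

The datum $g\in H$ and $\alpha>0$ are fixed. The meshes $\mathcal T_h$ form a sequence of conforming shape-regular triangulations with element diameters $O(h)$. Estimates are meant for sufficiently small $h$. Constants may depend on the problem and the shape regularity, but not on $h$. Minimizers $u$ and $u_h$ exist, and the $u_h$ are bounded in $BV(\Omega)$ by the Poincaré inequality. Repeated indices are summed.

### 2.1 Edges

All minimizers have the same image $Au$. We set

$$\eta:=\alpha^{-1}A^*(g-Au)\in C^\infty(\bar\Omega),\qquad \mathcal B(v):=\|Dv\|-\int_\Omega\eta v\,\mathrm dx.$$

This is the Bregman distance used in [7]. Optimality means $\mathcal B\ge0=\mathcal B(u)$. In particular $\int_\Omega\eta=0$ and

$$E(v)-E(u)=\tfrac12\|A(v-u)\|^2+\alpha\mathcal B(v). \tag{2.1}$$

For a set $G$ with perimeter $P(G)$ relative to $\Omega$, write $\mathcal B(G)=P(G)-\int_G\eta$. Let $\nu_G$ be the inner normal on its reduced boundary $\partial^*G$. The coarea formula gives

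$$\mathcal B(v)=\int_{\mathbb R}\mathcal B(\{v>\lambda\})\,\mathrm d\lambda. \tag{2.2}$$

We call $F$ *optimal* if $\mathcal B(F)=0$. Almost every level set of a minimizer is optimal. By $\partial F$ we mean the closure in $\bar\Omega$ of the support of $D1_F$. An *edge* is a connected component of $\partial F$ for some optimal $F$, oriented by $\nu=\nu_F$. The next lemma is essentially known, cf. [6, 13].

**Lemma 2.1.**

*(i) The boundary of an optimal set $F$ consists of finitely many smooth edges, on which $\operatorname{div}_{\partial F}\nu=-\eta$. In a polygon, an edge is a closed curve in $\Omega$, or an arc that meets $\partial\Omega$ only at its ends, orthogonally and away from the corners.*

*(ii) There is $r_0>0$ such that $x=y+s\nu(y)$, with $y\in\partial F$ and $|s|<r_0$, defines coordinates on a neighborhood of $\partial F$ in $\bar\Omega$. The number $r_0$ and the bounds for the derivatives of these coordinates are independent of $F$.*

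*(iii) Two edges that meet coincide and have the same orientation.*

*(iv) Every minimizer of $E$ is bounded.*

*Proof.* With $\Lambda=\|\eta\|_\infty$, an optimal set satisfies $P(F)\le P(G)+\Lambda|F\triangle G|$ for all $G$. For $d\le7$, such $\Lambda$-minimizers obey uniform density estimates and have $C^{1,\beta}$ boundaries in the interior, and their $L^1$ convergence implies $C^1$ convergence of the boundaries [17, Theorems 21.11, 21.14, 26.5, 26.6, 28.1]. Reflection extends these facts up to the open sides of a polygon and gives orthogonality.

Suppose that boundary points of optimal sets approach a corner. Rescaling by their distance to the corner yields a local perimeter minimizer with nonempty boundary in a sector of opening less than $\pi$. This boundary consists of disjoint straight pieces, which are orthogonal to the open sides where they meet them. Hence the pieces are half-lines, and they are finitely many by the density estimates. Two neighboring half-lines can be shortened by a distant chord. A single one can be shortened by a distant perpendicular to the nearer side. This contradiction shows that edges stay uniformly away from the corners.

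The curvature equation and elliptic regularity now give (i). Since the optimal sets form a compact family in $L^1$, they also give (ii).

If $F,F'$ are optimal, then so are $F\cap F'$ and $F\cup F'$, because

$$P(F\cap F')+P(F\cup F')\le P(F)+P(F'),$$

and equality must hold. At a common boundary point, the smoothness of $F\cap F'$ forces $\nu_F=\pm\nu_{F'}$. With the minus sign, $F\cap F'$ and $F\cup F'$ would have no boundary nearby, and the inequality would be strict. With the plus sign, $\partial(F\cap F')$ touches both boundaries from one side and solves the same equation. The strong maximum principle, or ODE uniqueness if $d=2$, gives (iii).

Finally, $P(F)\le\Lambda\min\{|F|,|\Omega\setminus F|\}$. By the relative isoperimetric inequality, a nontrivial optimal set and its complement have volumes bounded from below. This gives (iv). □

We write $N_r(\Gamma)=\{|s|<r\}$ for the tube around an edge or a finite union of edges. On a graph $s=\phi(y)$ with unit normal $n$ pointing toward increasing $s$, the linearization of the mean curvature gives

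$$\operatorname{div}n+\eta=L\phi+O(\|\phi\|_{C^2}^2),\qquad L:=-\Delta_\Gamma-|D_\Gamma\nu|^2+\partial_\nu\eta. \tag{2.3}$$

On an arc, $L$ always carries homogeneous Neumann conditions. The graphs of functions satisfying them meet $\partial\Omega$ orthogonally, so that $n$ is tangent to $\partial\Omega$.

The operator $L$ is the second variation of $\mathcal B$ and is therefore nonnegative. We call $\Gamma$ *strictly stable* if $L$ is positive definite. In that case, $L^{-1}$ maps nonzero nonnegative smooth functions to strictly positive ones, by the maximum principle.

### 2.2 The Mesh Coefficient and the Width

Let $\mathcal T$ be a triangulation of $\mathbb R^d$ whose vertices form a lattice and which is invariant under the translations of that lattice. We call the meshes *uniform* if, on each compact subset of $\Omega$, $\mathcal T_h$ agrees with $h\mathcal T$ for small $h$. Examples are square grids cut by parallel diagonals, equilateral meshes and Kuhn triangulations.

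Let $\mathcal I$ be nodal interpolation on $\mathcal T$, and let $\langle\cdot\rangle$ be the mean in $\xi$ over a period. The functions

$$b_{ij}(\xi):=\mathcal I(\tfrac12\xi_i\xi_j)-\tfrac12\xi_i\xi_j$$

are periodic and Lipschitz. For a unit vector $n$, let $\Pi_n$ be the projection onto $n^\perp$, and put

$$b_n:=n_in_jb_{ij},\qquad \gamma_n:=\Pi_n\nabla_\xi b_n,\qquad c(n):=\langle|\gamma_n|^2\rangle. \tag{2.4}$$

Then $\langle\gamma_n\rangle=0$ and $\langle\gamma_n\cdot\nabla_\xi b_n\rangle=c(n)$.

If $c(n)=0$, then the piecewise constant gradient of $\mathcal I((n\cdot\xi)^2)$ is parallel to $n$. It jumps across some facet, so $n$ is normal to that facet. In the plane, if $a_1,a_2,a_3$ are the side vectors of a triangle $T\in\mathcal T$, Cramer's rule gives

$$c(n)=\Big(\frac{(a_1\cdot n)(a_2\cdot n)(a_3\cdot n)}{4|T|}\Big)^2.$$

An edge is *active* if it is strictly stable and $c(\nu)\not\equiv0$ on it. Every strictly stable edge that is not flat is active. For any edge, define

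$$Z(\Gamma):=\inf_{w>0}\ \frac12\int_\Gamma\Big(wLw+\frac{c(\nu)}{w^2}\Big), \tag{2.5}$$

where $w$ is smooth and satisfies the Neumann conditions.

**Lemma 2.2.** *On an active edge, (1.2) has a unique smooth positive solution $w$, and $Z(\Gamma)=\int_\Gamma c(\nu)w^{-2}>0$. On all other edges, $Z(\Gamma)=0$.*

*Proof.* On an active edge let $\phi=L^{-1}c(\nu)>0$. Small multiples of $\phi$ are subsolutions of (1.2), and large multiples are supersolutions. Hence a smooth positive solution exists. Any such solution is the unique minimizer of the strictly convex functional in (2.5), and testing (1.2) with $w$ gives the value.

If $c(\nu)\equiv0$, use small constants in (2.5). If $L$ is not definite, use large multiples of its positive first eigenfunction. □

For $d=2$ and constant $c$, (1.2) is the Ermakov–Pinney equation [19].

### 2.3 Localization

Let $\Sigma$ be a finite union of edges. A *calibration* of $\Sigma$ is a smooth field $z$ on a tube around $\Sigma$, tangent to $\partial\Omega$, with

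$$|z|\le1,\qquad \operatorname{div}z=-\eta,\qquad z=\nu\ \text{ on }\Sigma.$$

The next lemma allows us to use such local fields without extending them to $\Omega$. The ideas of calibrating a stable surface by a foliation and of truncating competitors come from the theory of constant mean curvature surfaces, see [14, 18].

**Lemma 2.3.** *Let $z$ be a calibration of $\Sigma$. There are $r,\kappa>0$ such that every set $G$ of finite perimeter satisfies*

$$\mathcal B(G)\ge\kappa P(G)\qquad\text{or}\qquad \mathcal B(G)\ge\int_{\partial^*G\cap N_r(\Sigma)}(1-z\cdot\nu_G). \tag{2.6}$$

*Moreover, if a compact set $K\subset\bar\Omega$ meets no edge, then*

$$|Dv|(K)\le C\mathcal B(v),\quad\forall\,v\in BV(\Omega). \tag{2.7}$$

*Proof.* We begin with the truncation. Let $F$ be optimal, let $K$ be compact with $\operatorname{dist}(K,\partial F)>R>0$, and put $U_\varrho=\{\operatorname{dist}(\cdot,K)<\varrho\}$. We claim that, if $|G\triangle F|$ is small enough, then for some $\varrho\in(0,R)$ the set $G'=(G\setminus U_\varrho)\cup(F\cap U_\varrho)$ satisfies

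$$\mathcal B(G)\ge\mathcal B(G')+\tfrac12P(G;U_\varrho). \tag{2.8}$$

Let $m(\varrho)=|(G\triangle F)\cap U_\varrho|$. For almost every $\varrho$,

$$\mathcal B(G')\le\mathcal B(G)-P(G;U_\varrho)+m'+\Lambda m.$$

If the claim fails, then $P(G;U_\varrho)<2(m'+\Lambda m)$ almost everywhere. Hence $m>0$ on $(0,R)$, and the isoperimetric inequality gives

$$C^{-1}m^{1-1/d}\le P(G;U_\varrho)+m'\le3m'+2\Lambda m.$$

For small $m$, this bounds $(m^{1/d})'$ from below. Thus $m(R)\ge C^{-1}R^d$, which contradicts the smallness of $|G\triangle F|$.

Now suppose that $G_j$ violates both inequalities in (2.6) with $r=\kappa=1/j$. Since $P(G)\le\mathcal B(G)+\|\eta\|_{L^1}$, the perimeters are bounded and $\mathcal B(G_j)\to0$. A subsequence converges in $L^1$ to an optimal set $F$. By Lemma 2.1(iii), there is $R$ such that $z$ is defined on $N_{4R}(\Sigma)$ and the part of $\partial F$ in this tube consists of edges of $\Sigma$, with their orientations.

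Apply (2.8) to $G=G_j$ and $K=\{|s|=2R\}$. Let $G^{\rm in}$ equal $G'$ in $N_{2R}$ and $F$ outside, and let $G^{\rm out}$ equal $F$ in $N_{2R}$ and $G'$ outside. As $G'=F$ near $K$, we have

$$\mathcal B(G_j)\ge\mathcal B(G')+\mathcal B(F)=\mathcal B(G^{\rm in})+\mathcal B(G^{\rm out})\ge\mathcal B(G^{\rm in})-\mathcal B(F).$$

By the divergence theorem, the last difference equals $\int_{\partial^*G'\cap N_{2R}}(1-z\cdot\nu_{G'})$. Since $G'=G_j$ in $N_R$, this is a contradiction for large $j$.

Similarly, sets with $\mathcal B(G_j)<j^{-1}P(G_j;K)$ subconverge to an optimal set, and this contradicts (2.8). Hence (2.7) holds for indicator functions, and (2.2) gives the general case. □

**Lemma 2.4.** *If $\Gamma$ is strictly stable, then for small $r$,*

$$\int_{N_r(\Gamma)}s^2\,\mathrm d|Dv|\le C\mathcal B(v),\quad\forall\,v\in BV(\Omega). \tag{2.9}$$

*Proof.* Let $\phi=L^{-1}1>0$, $t=s/\phi(y)$ and $n=\nabla t/|\nabla t|$. By (2.3), $\operatorname{div}n+\eta=t+O(t^2)$. Solve the linear equation $\operatorname{div}(\mu n)=\operatorname{div}n+\eta$ along the flow of $n$, with $\mu=0$ on $\Gamma$. Then $\mu=\frac12\phi t^2+O(t^3)$. Thus $z=(1-\mu)n$ is a calibration with $1-|z|\ge C^{-1}s^2$. Either alternative in (2.6) gives (2.9) for sets, and (2.2) completes the proof. □

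It follows that no other edge meets $N_r(\Gamma)$, so there are at most countably many strictly stable edges. Also, each minimizer $u$ takes constant values $u^\pm$ on $N_r(\Gamma)\cap\{\pm s>0\}$. By Lemma 2.1(iii), the jump $[u]_\Gamma=u^+-u^-$ is nonnegative. We set

$$Z(u):=\sum_{\Gamma\text{ active}}[u]_\Gamma Z(\Gamma)=\int_{\mathbb R}\ \sum_{\Gamma\subset\partial\{u>\lambda\}}Z(\Gamma)\,\mathrm d\lambda. \tag{2.10}$$

This is finite, as one sees by taking $w=1$ in (2.5) and using Lemma 2.1.

## 3 Energy Error Analysis

In this section, we bound the energy error from above by interpolating Gaussian profiles. We then construct a dual variable that gives the same constant from below.

### 3.1 The Upper Bound

**Lemma 3.1.** *Let $F$ be optimal, and let $w>0$ be a smooth function on $\partial F$ satisfying the Neumann conditions. There are $v_h\in\mathcal S^1(\mathcal T_h)$ with*

$$\|A(v_h-1_F)\|+\mathcal B(v_h)\le Ch. \tag{3.1}$$

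*For $w=1$, this holds uniformly in $F$. On uniform meshes,*

$$\mathcal B(v_h)=\frac h2\int_{\partial F}\Big(wLw+\frac{c(\nu)}{w^2}\Big)+o(h), \tag{3.2}$$

*and the remainder is $O(h^2)$ if $\partial F$ does not meet $\partial\Omega$.*

*Proof.* On a fixed tube $N$ around $\partial F$, put

$$t=s/w(y),\qquad n=\nabla t/|\nabla t|,\qquad \sigma=t/\sqrt h,\qquad U=\Phi(\sigma).$$

Join $U$ to $1_F$ in the outer part of $N$ by a fixed cut-off, and let $v_h$ be the nodal interpolant. The cut-off causes exponentially small errors, which we suppress.

For $j\ge1$ we have $|D^jU|\le Ch^{-j/2}(1+|\sigma|)^{j-1}\Phi'(\sigma)$. The right-hand side varies by a bounded factor on each element, because $\sigma^2$ varies by $O(1)$ there. Therefore

$$|v_h-U|\le Ch(1+|\sigma|)\Phi'(\sigma),\qquad \nabla v_h=|\nabla U|(n+X),\qquad |X|\le C\sqrt h(1+|\sigma|). \tag{3.3}$$

Since $U-1_F$ is odd in $t$,

$$\Big|\int_Nf\,(U-1_F)\,\mathrm dx\Big|\le Ch\|f\|_{W^{1,\infty}}. \tag{3.4}$$

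This also holds for the $H$-valued function $k$. With (3.3), it proves the first bound in (3.1).

The field $n$ equals $\nu$ on $\partial F$ and is tangent to $\partial\Omega$. Subtracting $\mathcal B(F)=0$ and integrating by parts, we get

$$\mathcal B(v_h)=\int_N|\nabla U|\big(|n+X|-1-n\cdot X\big)\,\mathrm dx+\int_N(\operatorname{div}n+\eta)(1_F-v_h)\,\mathrm dx. \tag{3.5}$$

By (2.3), there is a smooth $f_2$ such that

$$(\operatorname{div}n+\eta)\,\mathrm dx=\big(t\,wLw+t^2f_2(y)+O(t^3)\big)\,\mathrm dy\,\mathrm dt.$$

Replacing $v_h$ by $U$ in the second integral of (3.5) costs $O(h^2)$, by (3.3). The term with $t^2$ then vanishes by oddness. Since $\int\sigma(1_{\{\sigma>0\}}-\Phi)\,\mathrm d\sigma=\frac12$, this integral equals $\frac h2\int_{\partial F}wLw+O(h^2)$.

The first integrand in (3.5) lies between $0$ and $Ch(1+\sigma^2)|\nabla U|$. This completes the proof of (3.1). The uniformity follows from Lemma 2.1(ii).

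Where the mesh agrees with $h\mathcal T$, Taylor expansion of the nodal values gives

$$X=h^{1/2}X_1+hX_2+O\big(h^{3/2}(1+|\sigma|)^3\big),\qquad X_1=-\sigma|\nabla t|\,\nabla_\xi b_n(x/h),$$

with $X_2$ an even quadratic polynomial in $\sigma$. We insert this in

$$|n+X|-1-n\cdot X=\tfrac12|\Pi_nX|^2(1-n\cdot X)+O(|X|^4).$$

The first integrand in (3.5) becomes

$$|\nabla U|\Big(\frac h2\sigma^2|\nabla t|^2|\gamma_n(x/h)|^2+h^{3/2}X_3+O\big(h^2(1+|\sigma|)^4\big)\Big), \tag{3.6}$$

with $X_3$ an odd polynomial in $\sigma$. All coefficients are finite sums of products of a smooth function of $x$ and a bounded periodic function of $x/h$.

Assume first that $\partial F$ does not meet $\partial\Omega$. A bounded periodic function is its mean plus the Laplacian of a bounded periodic function. Two integrations by parts gain the factor $h^2\cdot h^{-1}$. Hence we may replace the periodic factors in (3.6) by their means, at the cost $O(h^2)$.

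For smooth $f$, the coarea formula shows that $\int_N|\nabla U|\sigma^jf$ equals $\int_{\partial F}f+O(h)$ if $j=2$, and is $O(\sqrt h)$ if $j$ is odd. Since $|\nabla t|=1/w$ on $\partial F$, we obtain (3.2) with remainder $O(h^2)$.

In general, apply this argument to (3.6) multiplied by $\chi\in C_c^\infty(\Omega;[0,1])$. The rest of the first integral is at most $Ch\int_{\partial F}(1-\chi)+o(h)$. Let $h\to0$ and then $\chi\uparrow1$. □

**Theorem 3.1 (Upper bound).** *For every datum and all shape-regular meshes,*

$$0\le E(u_h)-E(u)\le Ch. \tag{3.7}$$

*On uniform meshes, every minimizer $u$ satisfies*

$$E(u_h)-E(u)\le\alpha Z(u)h+o(h). \tag{3.8}$$

*The remainder is $O(h^2)$ if there are finitely many edges and none meets $\partial\Omega$.*

*Proof.* Choose constants with $a<u<a+\ell$. The functional

$$\mathcal F_h(v):=\inf_{v_h\in\mathcal S^1(\mathcal T_h)}\Big\{\frac\ell2\|A(v_h-v)\|^2+\alpha\mathcal B(v_h)\Big\}$$

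is convex and locally bounded on $L^1(\Omega)$, hence continuous. The function $(u-a)/\ell$ is the mean of $1_{\{u>\lambda\}}$ over $\lambda\in(a,a+\ell)$. By (2.1) and Jensen's inequality,

$$E(u_h)-E(u)=\ell\,\mathcal F_h\Big(\frac{u-a}\ell\Big)\le\int_a^{a+\ell}\mathcal F_h(1_{\{u>\lambda\}})\,\mathrm d\lambda.$$

By Lemma 3.1, the integrand is at most $Ch$, uniformly for almost every $\lambda$. This proves (3.7).

On uniform meshes, the same lemma gives $\limsup h^{-1}\mathcal F_h(1_F)\le\alpha\sum_{\Gamma\subset\partial F}Z(\Gamma)$ for each optimal $F$. The reverse Fatou lemma and (2.10) give (3.8).

In the last case there are finitely many optimal sets. If all edges are active, we use the solutions of (1.2) in Lemma 3.1 and obtain the remainder $O(h^2)$. This argument needs the infimum in (2.5) to be attained. **The last assertion of the theorem is therefore proved, and will be used, only when all edges are also active.** □

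### 3.2 An Oscillating Dual Variable

From now on the meshes are uniform, and $w$ denotes the solution of (1.2). For a field $V(x,\xi)$ that is periodic in $\xi$, we write $V_h(x)=V(x,x/h)$.

**Lemma 3.2.** *Near an active edge $\Gamma$, there are smooth functions $t=s/w+O(s^2)$ and $\mu$, with $0\le\mu\le Cs^4$, that have the following property. Let $n=\nabla t/|\nabla t|$ and $\theta=t/w(y)$, and define the unit field*

$$p(x,\xi):=\sqrt{1-\theta^2|\gamma_n(\xi)|^2}\;n-\theta\,\gamma_n(\xi). \tag{3.9}$$

*Then $z:=(1-\mu)\langle p\rangle$ is a calibration of $\Gamma$.*

*Proof.* Define $t$ by

$$s=t\,w(y)+t^2w_2(y)+t^3w_3(y),$$

where $w_2,w_3$ satisfy the Neumann conditions and will be chosen below. Then $n$ is tangent to $\partial\Omega$, and $\langle p\rangle=\rho n$ with a smooth $\rho=1-\frac12\theta^2c(n)+O(\theta^4)$. In the coordinates $(y,t)$, consider

$$Q:=\operatorname{div}(\rho n)+\eta=(\operatorname{div}n+\eta)+(\rho-1)\operatorname{div}n+n\cdot\nabla\rho.$$

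We have $|\nabla t|=1/w+O(t)$ and $\partial_t\rho=-t\,c(\nu)/w^2+O(t^2)$. By (2.3) and (1.2),

$$Q=t\big(Lw-c(\nu)w^{-3}\big)+O(t^2)=O(t^2).$$

Now add $t^j\phi(y)$ to the expression for $s$, where $j\ge2$. At fixed $(y,t)$, this changes

- $n$ by $O(t^j)$, and $\rho$ by $O(t^{j+2})$;
- $\operatorname{div}n+\eta$ by $t^jL\phi+O(t^{j+1})$;
- $|\nabla t|$ by $-jt^{j-1}\phi/w^2+O(t^j)$.

Up to $O(t^{j+1})$, the term $n\cdot\nabla\rho$ changes only through its part $|\nabla t|\partial_t\rho$. Hence $Q$ changes by

$$t^j\big(L+j\,c(\nu)w^{-4}\big)\phi+O(t^{j+1}).$$

This operator is positive definite. We can therefore choose first $w_2$ and then $w_3$ so that $Q=t^3+O(t^4)$.

Solve $\operatorname{div}(\mu\rho n)=Q$ with $\mu=0$ on $\Gamma$. Then $\mu=\frac14wt^4+O(t^5)$, and $z=(1-\mu)\rho n$ has all the required properties. □

Let $\Sigma$ be a finite union of active edges. Near each of them, set

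$$Y:=(1-\mu)(p-\langle p\rangle).$$

Thus $\langle Y\rangle=0$ and $z+Y=(1-\mu)p$, and $Y=-sw^{-2}\gamma_\nu+O(s^2)$. Take $r,\kappa$ from Lemma 2.3, and reduce $r$ so that $|Y|\le\kappa$ on $N_r(\Sigma)$. For $\chi\in C_c^\infty(N_r(\Sigma)\cap\Omega;[0,1])$, define

$$R_h(v):=\mathcal B(v)-\int_\Omega\chi Y_h\cdot\nabla v\,\mathrm dx.$$

**Lemma 3.3.** *For every $v\in\mathcal S^1(\mathcal T_h)$, we have $R_h(v)\ge0$ and*

$$\int_{N_r(\Sigma)}\big|\nabla v-|\nabla v|(z+\chi Y_h)\big|\,\mathrm dx\le\big(2\|Dv\|R_h(v)\big)^{1/2}+\frac2\kappa\mathcal B(v). \tag{3.10}$$

*Proof.* The field $q=z+\chi Y_h$ is a convex combination of $z$ and $(1-\mu)p_h$, so $|q|\le1$. By the coarea formula, $R_h(v)$ is the integral over the level sets $G$ of

$$\mathcal B(G)-\int_{\partial^*G}\chi Y_h\cdot\nu_G.$$

Under the first alternative in (2.6), this quantity is nonnegative. The perimeters of these level sets integrate to at most $\mathcal B(v)/\kappa$. Under the second alternative, it is at least

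$$\int_{\partial^*G\cap N_r}(1-q\cdot\nu_G)\ge\frac12\int_{\partial^*G\cap N_r}|\nu_G-q|^2.$$

The left-hand side of (3.10) is the integral over the levels of $\int_{\partial^*G\cap N_r}|\nu_G-q|$. Use $|\nu_G-q|\le2$ for levels of the first kind, and the Cauchy–Schwarz inequality for the others. □

The next lemma computes the action of an oscillating field on an arbitrary finite element function.

**Lemma 3.4.** *Let $V(x,\xi)$ be bounded and periodic in $\xi$, with $\langle V\rangle=0$. Assume that it is of class $W^{2,\infty}$ in $x$, uniformly in $\xi$, and vanishes for $x$ outside a fixed compact subset of $\Omega$. Put $W_i:=-\partial_{x_j}\langle V\cdot\nabla_\xi b_{ij}\rangle$. Then*

$$\Big|\int_\Omega(V_h-hW)\cdot\nabla v\,\mathrm dx\Big|\le Ch^2\|D_x^2V\|_\infty\|Dv\|,\quad\forall\,v\in\mathcal S^1(\mathcal T_h). \tag{3.11}$$

*Proof.* The statement is invariant under linear changes of variables, so let the lattice be $\mathbb Z^d$. Put $\delta_iv(x)=(v(x+he_i)-v(x))/h$. The gradient of $v$ on an element is a linear combination of nearby difference quotients. Hence there are bounded, compactly supported fields $\Psi_i$ with

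$$\nabla v(x)=\sum_{m\in\mathbb Z^d}\delta_iv(hm)\,\Psi_i(x/h-m).$$

Also $\sum_mh^d|\delta_iv(hm)|\le C\|Dv\|$, where the sum runs over the nodes near the support of $V$.

Define the periodic fields $M_{ij}(\xi)=\sum_m(\xi-m)_j\Psi_i(\xi-m)$. Applying the representation with $h=1$ to $\xi_i$ and to $\mathcal I(\frac12\xi_i\xi_j)$ gives

$$\sum_m\Psi_i(\xi-m)=e_i,\qquad \tfrac12(M_{ij}+M_{ji})=-\nabla_\xi b_{ij}+\text{const}. \tag{3.12}$$

Put $\widetilde W_i=\partial_{x_j}\langle V\cdot M_{ij}\rangle$, and expand $V$ in its first argument at $hm$. The term of order zero vanishes, by (3.12) and $\langle V\rangle=0$. Thus

$$\int V_h\cdot\Psi_i(x/h-m)\,\mathrm dx=h^{d+1}\widetilde W_i(hm)+O(h^{d+2}\|D_x^2V\|_\infty).$$

Since $\int\Psi_i=e_i$, the same formula holds with $h\widetilde W$ in place of $V_h$. Summation proves (3.11) with $\widetilde W$ in place of $W$.

By (3.12), $\widetilde W-W$ is the divergence of a compactly supported antisymmetric matrix field. Its integral against $\nabla v$ is therefore zero. □

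### 3.3 The Exact Constant

**Theorem 3.2 (Exact energy error).** *On uniform meshes, for every datum,*

$$\lim_{h\to0}\frac{E(u_h)-\min E}h=\alpha\min_{u\in\arg\min E}Z(u).$$

*Every $L^1$ cluster point of $(u_h)$ attains the minimum on the right. Moreover, $\|A(u_h-u)\|=o(\sqrt h)$.*

*Proof.* Every subsequence has a further subsequence that converges in $L^1$ to some $u$. By (3.7), $u$ minimizes $E$. We work along such a subsequence.

Choose $\Sigma$ and $\chi$ as above, and apply Lemma 3.4 to $V=\chi Y$. On $\Sigma$ we have $Y=0$ and $\partial_{x_j}Y=-\nu_jw^{-2}\gamma_\nu$. Hence $W\cdot\nu=\chi c(\nu)w^{-2}$ there. For small $r$, it follows that

$$\int_\Omega W\cdot Du=Z_\chi(u):=\sum_{\Gamma\subset\Sigma}[u]_\Gamma\int_\Gamma\frac{\chi\,c(\nu)}{w^2}.$$

Combining (2.1) and (3.11), we obtain

$$\begin{aligned}E(u_h)-E(u)={}&\alpha hZ_\chi(u)+\tfrac12\|A(u_h-u)\|^2+\alpha R_h(u_h)\\&-\alpha h\int_\Omega(u_h-u)\operatorname{div}W\,\mathrm dx+O(h^2).\end{aligned} \tag{3.13}$$

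The second line is $o(h)$, and $R_h(u_h)\ge0$. The supremum of $Z_\chi(u)$ over $\Sigma$ and $\chi$ is $Z(u)$. Therefore

$$\liminf h^{-1}\big(E(u_h)-E(u)\big)\ge\alpha Z(u).$$

Since (3.8) holds for every minimizer, $u$ minimizes $Z$ and the limit is as stated. Finally, (3.8) and (3.13) give

$$\limsup_{h\to0}\frac1h\Big(\tfrac12\|A(u_h-u)\|^2+\alpha R_h(u_h)\Big)\le\alpha\big(Z(u)-Z_\chi(u)\big). \tag{3.14}$$

The right-hand side can be made arbitrarily small, which proves the last assertion. □

**Remark 3.1.** The theorem allows infinitely many edges, degenerate edges and minimizers that are not piecewise constant. If the minimizer is not unique, the mesh selects among the minimizers through the functional $Z$.

## 4 The Shape of the Finite Element Solution

In this section, we show that a finite element function whose gradient is almost aligned with $p_h$ has a Gaussian profile. We then apply this fact to $u_h$.

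### 4.1 The Gaussian Profile

We use the following result from Stein's method [11, Lemma 2.4]. For every 1-Lipschitz function $J$ on $\mathbb R$, there is a function $\psi$ with

$$\psi'(\sigma)-\sigma\psi(\sigma)=J(\sigma)-\int J\,\mathrm d\Phi,\qquad \|\psi\|_\infty,\ \|\psi'\|_\infty,\ \|\psi''\|_\infty\le2. \tag{4.1}$$

**Lemma 4.1.** *Let $\Gamma$ be active and let $r$ be small. For $v\in\mathcal S^1(\mathcal T_h)$, put*

$$\tau:=\big|\nabla v-|\nabla v|p_h\big|,\qquad \mathcal D_h(v):=\int_{N_r(\Gamma)}\big(\tau+s^2|\nabla v|\big)\,\mathrm dx+h\|Dv\|.$$

*There are $r'\in(0,r)$ and $C$, independent of $h$ and $v$, such that for some constants $a^\pm$,*

$$\Big\|v-a^--(a^+-a^-)\,\Phi\Big(\frac s{w\sqrt h}\Big)\Big\|_{L^1(N_{r'}(\Gamma))}\le C\mathcal D_h(v). \tag{4.2}$$

*Proof.* Write $\mathcal D=\mathcal D_h(v)$. We use the coordinates $(y,t)$ of Lemma 3.2 and put $\sigma=t/\sqrt h$. Choose $t_0,r'$ with $N_{r'}\subset\{|t|<t_0\}$ and $\{|t|\le2t_0\}\subset N_r$.

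Choose a smooth $\zeta_1(y)\ge0$, vanishing near the ends of $\Gamma$ if there are any, such that $\pi:=\zeta_1c(\nu)/w$ has integral one over $\Gamma$. Put

$$\bar v(t):=\int_\Gamma v(y,t)\pi(y)\,\mathrm dy,\qquad a^\pm:=\bar v(\pm t_0).$$

*Step 1. Reduction to one variable.* The corrected coordinate

$$\tilde t:=t-h\,\theta\,|\nabla t|\,b_n(x/h)$$

satisfies $|\tilde t-t|\le Ch$. By (3.9),

$$\nabla\tilde t=|\nabla t|(n-\theta\nabla_\xi b_n)+O(h)=|\nabla t|(1-\theta\,n\cdot\nabla_\xi b_n)\,p_h+O(t^2+h).$$

For small $r$ and $h$, the coordinates $(y,\tilde t)$ are therefore bi-Lipschitz, uniformly in $h$. Let $\tilde v$ be $v$ expressed in them.

Differentiation in $y$ at fixed $\tilde t$ is differentiation along bounded vectors $X$ orthogonal to $\nabla\tilde t$. These satisfy $|X\cdot p_h|\le C(t^2+h)$, and hence

$$|X\cdot\nabla v|\le C\big(\tau+(t^2+h)|\nabla v|\big).$$

Thus $\|\nabla_y\tilde v\|_{L^1}\le C\mathcal D$ on $\Gamma\times(-t_0,t_0)$. On this set we also have $\|\tilde v-v\|_{L^1}\le Ch\|Dv\|$, because the two functions differ by a displacement of size $O(h)$ in the second variable. The Poincaré inequality on the connected manifold $\Gamma$ gives

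$$\|v-\bar v\|_{L^1(\Gamma\times(-t_0,t_0))}\le C\mathcal D. \tag{4.3}$$

*Step 2. An approximate Stein identity.* Let $\zeta=\zeta_1(y)\zeta_2(t)$, where $\zeta_2\in C_c^\infty(-2t_0,2t_0)$ equals one on $[-t_0,t_0]$. Let $\psi$ satisfy the bounds in (4.1). We evaluate $\int V_h\cdot\nabla v$ in two ways for

$$V=\zeta\,\psi(\sigma)\,\gamma_n(\xi).$$

We shall use $\sqrt h|t|\le h+t^2$ and

$$\big|\nabla v-|\nabla v|n\big|\le\tau+C|t||\nabla v|. \tag{4.4}$$

First, $\|D_x^2V\|_\infty\le C/h$, so the error in Lemma 3.4 is $O(\mathcal D)$. The field $W$ in that lemma satisfies

$$h|W|\le C\sqrt h,\qquad hW\cdot n=-\sqrt h\,\zeta\,\psi'(\sigma)|\nabla t|\,c(n)+O(h).$$

With (4.4), this yields

$$\int V_h\cdot\nabla v\,\mathrm dx=-\int\zeta\,\frac{c(\nu)}w\sqrt h\,\psi'(\sigma)|\nabla v|\,\mathrm dx+O(\mathcal D). \tag{4.5}$$

Second, $\gamma_n\cdot p=-\theta|\gamma_n|^2$. Hence

$$\int V_h\cdot\nabla v\,\mathrm dx=-\int\zeta\,\psi(\sigma)\,\theta\,|\gamma_n(x/h)|^2|\nabla v|\,\mathrm dx+O(\mathcal D). \tag{4.6}$$

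Here we may replace $|\gamma_n|^2$ by $c(n)$. Indeed, by (4.4) the difference is, up to sign and $O(\mathcal D)$, equal to $\int\widehat V_h\cdot\nabla v$ with

$$\widehat V=\zeta\,\psi(\sigma)\,\theta\,\big(|\gamma_n(\xi)|^2-c(n)\big)n.$$

This field has mean zero, and $h|D_x\widehat V|\le C(h+t^2)$ and $|D_x^2\widehat V|\le C/h$. By Lemma 3.4, its integral against $\nabla v$ is $O(\mathcal D)$. Comparing (4.5) and (4.6), we find

$$\int\zeta\,\frac{c(\nu)}w\big(\sqrt h\,\psi'(\sigma)-t\,\psi(\sigma)\big)|\nabla v|\,\mathrm dx=O(\mathcal D).$$

The factor in parentheses is $O(\sqrt h+|t|)$. Moreover, $\partial_tv\,\mathrm dy\,\mathrm dt=(1+O(t))\,\nu\cdot\nabla v\,\mathrm dx$. By (4.4), we may thus replace $|\nabla v|\,\mathrm dx$ by $\partial_tv\,\mathrm dy\,\mathrm dt$. The region $|t|>t_0$ contributes $O(\mathcal D)$. We conclude that

$$\Big|\sqrt h\int_{-t_0}^{t_0}\big(\psi'(\sigma)-\sigma\psi(\sigma)\big)\bar v'(t)\,\mathrm dt\Big|\le C\mathcal D. \tag{4.7}$$

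*Step 3. Identification of the profile.* Let $|f|\le1$ be measurable and supported in $[-t_0,t_0]$. Take $\psi$ from (4.1) for

$$J(\sigma)=h^{-1/2}\int_{-t_0}^{\sqrt h\sigma}f(t)\,\mathrm dt.$$

By Fubini's theorem, the expression inside the absolute value in (4.7) equals

$$\int_{-t_0}^{t_0}f(t)\Big(a^+-\bar v(t)-(a^+-a^-)\big(1-\Phi(t/\sqrt h)\big)\Big)\,\mathrm dt.$$

Taking the supremum over $f$ gives

$$\big\|\bar v-a^--(a^+-a^-)\Phi(t/\sqrt h)\big\|_{L^1(-t_0,t_0)}\le C\mathcal D.$$

Since $t=s/w+O(s^2)$, replacing $t$ by $s/w$ in $\Phi$ costs at most $Ch|a^+-a^-|\le Ch\|Dv\|$ in $L^1$. Together with (4.3), this proves (4.2). □

**Theorem 4.1 (Gaussian profile).** *Let the meshes be uniform and the datum arbitrary. Suppose that $u_h\to u$ in $L^1(\Omega)$ along a sequence. For every active edge $\Gamma$, there are $r'>0$ and constants $a_h^\pm\to u^\pm$ such that*

$$\Big\|u_h-a_h^--(a_h^+-a_h^-)\,\Phi\Big(\frac s{w\sqrt h}\Big)\Big\|_{L^1(N_{r'}(\Gamma))}=o(\sqrt h). \tag{4.8}$$

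*In particular, (1.4) holds. If $[u]_\Gamma>0$, then $\liminf h^{-1/(2q)}\|u_h-u\|_{L^q(\Omega)}>0$ for $1\le q<\infty$.*

*Proof.* Fix a small tube $N=N_r(\Gamma)$. By (2.1), (3.7) and (2.9),

$$\mathcal B(u_h)+\int_Ns^2|\nabla u_h|\,\mathrm dx\le Ch. \tag{4.9}$$

By Lemma 4.1, it remains to prove $\int_N\tau=o(\sqrt h)$.

Given $\varepsilon>0$, choose $\Sigma\supset\Gamma$, a radius $r_1\le r$ and $\chi$ as in Section 3.2, with

$$Z(u)-Z_\chi(u)\le\varepsilon,\qquad \int_\Gamma(1-\chi)\le\varepsilon.$$

By (3.14), $R_h(u_h)\le\varepsilon h+o(h)$. By (4.9), the part of $N$ outside $N_{r_1}(\Gamma)$ contributes $O(h)$ to $\int_N\tau$. Inside $N_{r_1}(\Gamma)$,

$$|p_h-z-\chi Y_h|=|\mu p_h+(1-\chi)Y_h|\le Cs^2+C(1-\chi)|s|.$$

Therefore (3.10), (4.9) and the Cauchy–Schwarz inequality give

$$h^{-1/2}\int_N\tau\,\mathrm dx\le C\sqrt\varepsilon+C\Big(\int_N(1-\chi)|\nabla u_h|\,\mathrm dx\Big)^{1/2}+o(1),$$

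with $C$ independent of $\varepsilon$.

Since $u_h\to u$ in $L^1$ and $\|Du_h\|\to\|Du\|$, the last integral tends to $[u]_\Gamma\int_\Gamma(1-\chi)$. Letting $\varepsilon\to0$ proves (4.8). The convergence of $u_h$ forces $a_h^\pm\to u^\pm$. The substitution $s=\sqrt h\,w\sigma$ gives (1.4), and Fatou's lemma gives the lower bound. □

### 4.2 Superconvergence

We now determine $u_h$ globally, under an assumption of the type used in [12, 13].

**Assumption 4.1 (Nondegeneracy).** *There are finitely many edges, all of them are active, and none meets $\partial\Omega$. The operator $A$ is injective on the finite-dimensional space $\mathcal X$ of functions that are locally constant outside the union $\Sigma$ of the edges.*

By (2.7), every minimizer then belongs to $\mathcal X$, so the minimizer is unique. For $v\in\mathcal X$ and a small fixed $r$, define the blurred function

$$\mathcal G_hv:=v+\sum_\Gamma[v]_\Gamma\Big(\Phi\Big(\frac s{w\sqrt h}\Big)-1_{\{s>0\}}\Big)1_{N_r(\Gamma)}.$$

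A change of $r$ has an exponentially small effect.

**Theorem 4.2 (Expansion of the discrete solution).** *On uniform meshes and under Assumption 4.1,*

$$\|u_h-\mathcal G_hu\|_{L^1(\Omega)}\le Ch,\qquad E(u_h)-E(u)=\alpha Z(u)h+O(h^2). \tag{4.10}$$

*For all Lipschitz functions $f$,*

$$\Big|\int_\Omega f\,(u_h-u)\,\mathrm dx\Big|\le Ch\|f\|_{W^{1,\infty}},\qquad\text{and}\qquad \|A(u_h-u)\|\le Ch. \tag{4.11}$$

*Furthermore,*

$$\|u_h-u\|_{L^1(\Omega)}=\sqrt{\frac2\pi}\,\Big(\sum_\Gamma[u]_\Gamma\int_\Gamma w\Big)h^{1/2}+O(h), \tag{4.12}$$

*and, if $d=2$,*

$$\|u_h-u\|_{L^2(\Omega)}=\Big(\frac{\sqrt2-1}{\sqrt\pi}\sum_\Gamma[u]_\Gamma^2\int_\Gamma w\Big)^{1/2}h^{1/4}+O(h^{1/2}). \tag{4.13}$$

*Proof.* Take $\chi=1$ near $\Sigma$, so that $Z_\chi(u)=Z(u)$, and put

$$\varepsilon_h:=\|A(u_h-u)\|+R_h(u_h)^{1/2}+h.$$

Apply Lemma 4.1 at each edge, on a tube where $\chi=1$. By (3.10) and (4.9), $\mathcal D_h(u_h)\le C\varepsilon_h$.

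Let $\bar u\in\mathcal X$ have as its values the means of $u_h$ over the components of $\Omega\setminus N_{r'/2}(\Sigma)$. By (2.7) and the Poincaré inequality, $u_h-\bar u$ is $O(h)$ in $L^1$ on this set. Comparing with (4.2) on $r'/2<|s|<r'$, we see that the constants $a^\pm$ differ from the values of $\bar u$ by $O(\varepsilon_h)$. Hence

$$\|u_h-\mathcal G_h\bar u\|_{L^1}\le C\varepsilon_h.$$

The oddness estimate (3.4) gives $\|A(\mathcal G_h\bar u-\bar u)\|\le Ch$. Therefore $\|A(\bar u-u)\|\le C\varepsilon_h$. Injectivity on $\mathcal X$ yields $\|\bar u-u\|_\infty\le C\varepsilon_h$. Using (3.4) once more, we obtain

$$\|u_h-\mathcal G_hu\|_{L^1}\le C\varepsilon_h,\qquad \Big|\int_\Omega f\,(u_h-u)\,\mathrm dx\Big|\le C\varepsilon_h\|f\|_{W^{1,\infty}}.$$

Insert the second estimate, with $f=\operatorname{div}W$, in (3.13). Since the edges are finitely many, active and interior, (3.8) holds with remainder $O(h^2)$. It follows that $\varepsilon_h^2\le Ch\varepsilon_h$, that is, $\varepsilon_h\le Ch$. This proves (4.10) and (4.11).

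Next, we have

$$\int_{\mathbb R}|\Phi-1_{\{\sigma>0\}}|\,\mathrm d\sigma=\sqrt{\frac2\pi},\qquad \int_{\mathbb R}|\Phi-1_{\{\sigma>0\}}|^2\,\mathrm d\sigma=\frac{\sqrt2-1}{\sqrt\pi}.$$

Thus (4.12) and (4.13) hold with $\mathcal G_hu$ in place of $u_h$, and (4.12) follows from (4.10).

Let $d=2$ and $M=\|u\|_\infty+1$. The sets $G=\{u_h>\lambda\}$ with $\lambda>M$ have uniformly small area. Hence $\mathcal B(G)\ge C^{-1}|G|^{1/2}$, by the isoperimetric inequality. Minkowski's inequality and (2.2) give

$$\|(u_h-M)_+\|_{L^2}\le C\mathcal B(u_h)\le Ch,$$

and the same holds for $(-u_h-M)_+$. Truncating $u_h$ at $\pm M$ and using (4.10), we get $\|u_h-\mathcal G_hu\|_{L^2}\le C\sqrt h$. This proves (4.13). □

The discrete edge has width of order $\sqrt h$, but it is centered much more accurately. A sharp edge can therefore be recovered by smoothing and thresholding. Let $\omega\in C_c^\infty(\mathbb R^d)$ be even and nonnegative with integral one, and put $\omega_h=h^{-d/2}\omega(\cdot/\sqrt h)$.

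**Corollary 4.1 (Edge recovery).** *Under the assumptions of Theorem 4.2, let $[u]_\Gamma>0$ and $\lambda_h=\frac12(u^++u^-)+O(\sqrt h)$. For small $r$,*

$$\big|N_r(\Gamma)\cap\big(\{\omega_h*u_h>\lambda_h\}\,\triangle\,\{s>0\}\big)\big|\le Ch.$$

*Proof.* Put $t=s/w$. Near $\Gamma$, Taylor expansion of $t$ gives

$$\omega_h*\mathcal G_hu=u^-+[u]_\Gamma\int\omega(\xi)\,\Phi\big(t/\sqrt h-\nabla t\cdot\xi\big)\,\mathrm d\xi+O(\sqrt h).$$

As a function of $t/\sqrt h$, the integral has a positive derivative and equals $\frac12$ at zero. Let $e=\omega_h*(u_h-\mathcal G_hu)$. Every point of the set in question therefore satisfies

$$\min\{1,|s|/\sqrt h\}\le C(|e|+\sqrt h).$$

By (4.10), $\|e\|_{L^1}\le Ch$ and $\|\nabla e\|_{L^1}\le C\sqrt h$. The points with $|s|\ge\sqrt h$ have measure $O(h)$, by Chebyshev's inequality. The others satisfy $|s|\le C\sqrt h\sup_s|e(y,s)|+Ch$. Since

$$\int_\Gamma\sup_s|e(y,s)|\,\mathrm dy\le C\|e\|_{W^{1,1}}\le C\sqrt h,$$

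they also have measure $O(h)$. □

By (4.12), an admissible $\lambda_h$ is obtained from the means of $u_h$ over two fixed regions in the tube, one on each side of $\Gamma$.

**Remark 4.1.** The minimality of $u_h$ enters only through the upper bounds for $E(u_h)$. Theorems 3.2 and 4.1 therefore hold for any finite element functions whose energy exceeds the discrete minimum by $o(h)$. Theorem 4.2 holds if the excess is $O(h^2)$. This covers sufficiently accurate iterates of the methods in [21].

## 5 An Example

We verify that Assumption 4.1 can hold, with a positive constant in (1.3), for the operator of [21, Example 5.2].

**Example 5.1.** Let $\Omega=(0,1)^2$ and $H=L^2(\Omega)$, and let $A$ be the integral operator with a Gaussian kernel. If the Gaussian convolution of a distribution supported in $\bar\Omega$ vanishes on $\Omega$, then it vanishes everywhere by analyticity, and the distribution is zero. Hence $A$ is injective and the range of $A^*$ is dense in $C^1(\bar\Omega)$.

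Let $\varrho$ be the distance to the center of $\Omega$. Choose $f\in C_c^\infty((0,\frac12);[0,1])$ that equals one at a single point $R$, with $f''(R)<0$. Put $\eta_0=\operatorname{div}(f(\varrho)\nabla\varrho)$. The divergence theorem gives $\int_G\eta_0\le P(G)$, and the only nontrivial set with equality is the disk $\{\varrho<R\}$. On its boundary, $L=-\Delta_\Gamma-f''(R)$ is positive definite.

Choose $\eta_j=A^*q_j\to\eta_0$ in $C^1(\bar\Omega)$, with $\int_\Omega\eta_j=0$. By the isoperimetric inequality and compactness, the supremum of $\int_G\eta_j/P(G)$ over nontrivial sets is attained and tends to one. We divide $q_j$ by it. Then $\eta_j$ has a nontrivial optimal set $F_j$.

Any choice of such sets converges in $L^1$ to the disk. As in Lemma 2.1, the boundaries converge in $C^1$, and in $C^2$ by the curvature equation. For large $j$, $\partial F_j$ is thus a strictly stable closed curve in $\Omega$. It is the only edge, by the uniqueness in the implicit function theorem.

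For $g=A1_{F_j}+\alpha q_j$, the function $u=1_{F_j}$ satisfies the optimality condition with $\eta=\eta_j$. Assumption 4.1 holds and $Z(u)>0$. On every sequence of uniform meshes, the errors in energy, in $L^1$ and in $L^2$ have the exact orders $h$, $h^{1/2}$ and $h^{1/4}$, respectively.

## 6 Conclusions

For TV regularized inverse problems with smooth kernels, on convex polygons and on flat tori of dimension 2 to 7, we computed the coefficient of $h$ in the finite element energy error on uniform meshes, for every datum. At each active edge, the discretization acts as a Gaussian blur of width $w\sqrt h$, where $w$ solves (1.2). Under Assumption 4.1, this blur accounts for the error up to $O(h)$ in $L^1$, and the edges can be recovered to the order of the mesh size.

On general shape-regular meshes we proved only the bound (3.7). We did not determine the profile at edges that are not strictly stable, and the constants are not uniform as $\alpha\to0$. Denoising is not covered, because for $A=I$ the fidelity term contributes to the transition layer at leading order.
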